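\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\nep}{n_{\mathrm{ep}}}

\title{A $K^{-2/3}$ Barrier for Stochastic Gradient MCMC with\\ Predetermined Schedules and Nonnegative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclical stochastic gradient MCMC varies the stepsize and the temperature along the run. Its known bound on the mean squared error (MSE) after $K$ iterations is at best of order $K^{-2/3}$. We ask whether any other schedule does better. With independent minibatches, none does. Every sampler that combines gradients and Gaussian noise linearly, with predetermined coefficients and nonnegative sample weights, has worst-case MSE $\Omega(K^{-2/3})$ on one-dimensional Bayesian linear regression. This covers all schedules of stepsize, temperature and momentum, as well as parallel chains. With exact gradients, a temperature cycle can beat this rate on Gaussians. For Langevin updates with stepsizes at most one, however, the barrier returns, up to logarithms, on smooth potentials on the two-dimensional torus. There we also determine how much negative weight it takes to pass it. Finally, for the second moment of a standard Gaussian, at unit temperature and from a stationary start, a constant stepsize is optimal including the leading constant. In the same setting, the plain average over a fixed number of cosine cycles reaches only $K^{-1/2}$.
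\end{abstract}

\section{Introduction}

Stochastic gradient MCMC (SG-MCMC) estimates posterior expectations from minibatch gradients, without an accept/reject step \citep{welling,sghmc}. Its accuracy depends on the stepsize in two opposing ways: large steps bias the samples, and small steps leave them correlated.

\citet{zhang} proposed to use both within one run. Their cyclical SG-MCMC repeatedly lowers the stepsize along a cosine curve, turns the injected noise off early in each cycle, and keeps samples only late in the cycle. For the Langevin version without the noise-free stage, their Theorem~1 bounds the MSE after $K$ iterations with peak stepsize $\alpha_0$ by
\begin{equation}\label{eq:source}
O\Big(\frac{1}{\alpha_0K}+\alpha_0^2\Big).
\end{equation}
The best choice of $\alpha_0$ gives $K^{-2/3}$, the rate already known for polynomially decreasing and for constant stepsizes \citep{teh,vollmer}.

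The design of that algorithm suggests several ways to improve on \eqref{eq:source}. Large steps might decorrelate the chain cheaply, with a few small steps removing the bias before a sample is kept. A cold stage might cancel the excess variance caused by discretization. Momentum or a better integrator might be scheduled as well. An analysis of one schedule at a time cannot exclude these possibilities, and the second does succeed on Gaussian targets with exact gradients.

In this paper we prove lower bounds that are uniform over predetermined schedules.

$(i)$ \emph{Minibatch gradients.} On a one-dimensional regression problem with independent minibatches, the minimax MSE over all linear samplers with nonnegative weights is of order $(\text{number of epochs})^{-2/3}$ (Theorem~\ref{thm:linear}). This holds from one epoch on, for every batch size up to half the data. The class contains both cyclical algorithms of \citet{zhang} with fixed sample weights.

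$(ii)$ \emph{Exact gradients.} Consider Langevin updates with stepsizes at most one, arbitrary temperatures, and weights of total negative mass $\nu$. On smooth potentials on the torus, the worst-case MSE is at least $1/(K^{2/3}+\nu K)$, up to logarithms (Theorem~\ref{thm:exact}). For $\nu\le1$ and sufficiently smooth problems, this is attained up to a factor $K^\epsilon$ (Theorem~\ref{thm:upper}).

$(iii)$ \emph{The cost of cycling.} For the second moment of a standard Gaussian, at unit temperature and from a stationary start, no schedule with nonnegative weights improves on the leading constant of a constant stepsize (Theorem~\ref{thm:constant}). With exact gradients, the best MSE of the plain average over $M$ cosine cycles with $\alpha_0\le1/2$ is of order $K^{-2/3}+K^{-1/2}M^{-1/4}$ (Theorem~\ref{thm:cosine}). In particular, \eqref{eq:source} does not hold for the plain average.

\section{Preliminaries: SG-MCMC with a Predetermined Schedule}

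Let $\pi\propto e^{-U}$ be the posterior given $N$ data points. At iteration $k$, a minibatch of size $N'$ is drawn uniformly among the subsets of that size, independently of the past. Multiplying its log-likelihood by $N/N'$ gives an unbiased estimate $\tilde U_k$ of $U$. A run of $K$ iterations takes $\nep=KN'/N$ epochs.

\paragraph{Scheduled SGLD and SGHMC.}
Given stepsizes $\alpha_k\ge0$ and temperatures $T_k\ge0$, stochastic gradient Langevin dynamics (SGLD) is
\begin{equation}\label{eq:sgld}
\theta_k=\theta_{k-1}-\alpha_k\nabla\tilde U_k(\theta_{k-1})+\sqrt{2\alpha_kT_k}\,\xi_k ,
\end{equation}
where the $\xi_k$ are independent standard Gaussians. Stochastic gradient Hamiltonian Monte Carlo (SGHMC) adds the gradient and noise terms to a damped velocity, which then moves $\theta$. The cosine schedule with $M$ cycles of integer length $L=K/M$ is
\begin{equation}\label{eq:cosine}
\alpha_k=\alpha_0\cos^2\Big(\frac{\pi\,\mathrm{mod}(k-1,L)}{2L}\Big).
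\end{equation}
The exploration stage of \citet{zhang} sets $T_k=0$ on an initial part of each cycle.

\paragraph{Combining samples.}
For a test function $\phi$, the estimate of $\bar\phi=\int\phi\,d\pi$ is
\[
\hat\phi=\sum_k w_k\phi(\theta_k),\qquad \sum_kw_k=1,
\]
and $\MSE=\E(\hat\phi-\bar\phi)^2$. The \emph{negative mass} of the weights is $\nu=\sum_k\max(-w_k,0)$. Burn-in, thinning and stepsize weighting all have $\nu=0$. Throughout, schedules and weights are \emph{predetermined}: they may depend on $K$ and on the class of problems, but not on values observed during the run.

We write $c,C$ for positive constants that may change from line to line, and $X\asymp Y$ if $cY\le X\le CY$ with absolute constants.

\section{Beyond the Cosine Schedule}

We describe the two settings of our lower bounds and the mechanism behind each.

\paragraph{Related work in sampling.}
\citet{lamberton} and \citet{teh} proved central limit theorems for decreasing stepsizes, in which $K^{-2/3}$ is the best rate among polynomial schedules. \citet{mattingly}, \citet{vollmer} and \citet{majka} analyze constant stepsizes. \citet{paulin} give a Gaussian example in which gradient noise reduces a second-order kinetic integrator to first order. \citet{pillai} prove limits on what SGLD can save by subsampling as the data set grows. \citet{wang} study cyclical tempering with exactly invariant kernels and show that it can misweight modes. We know of no earlier $K^{-2/3}$ lower bound that is uniform over nonmonotone stepsizes, temperatures and sample weights.

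\subsection{Linear samplers}

The hard problems for minibatch gradients are one-dimensional, so we state the definition on $\R$.

\begin{definition}\label{def:linear}
A \emph{linear sampler} with $K$ gradient evaluations draws a standard Gaussian vector $\xi$ of any finite length, and computes
\[
x_k=\langle a_k,\xi\rangle+\sum_{j<k}A_{kj}\nabla\tilde U_j(x_j)\quad(1\le k\le K),
\qquad
\theta_i=\langle b_i,\xi\rangle+\sum_{k\le K}B_{ik}\nabla\tilde U_k(x_k)
\]
for finitely many $i$. It returns $\hat\phi=\sum_iw_i\phi(\theta_i)$ with $w_i\ge0$ and $\sum_iw_i=1$. The coefficients $a,b,A,B,w$ are predetermined and otherwise arbitrary.
\end{definition}

Unrolling the recursions shows that SGLD and SGHMC are linear samplers under any schedule of stepsize, temperature and friction, when started at the origin or from a centered Gaussian. So are parallel chains, chains with shared or antithetic injected noise, and splitting integrators that draw a new minibatch for each gradient evaluation. No stability condition is imposed.

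The obstruction is as follows. The variance of the samples must follow the curvature of the target, and the sampler learns the curvature only through gradients. Sensitivity to the curvature is therefore also sensitivity to minibatch noise, which inflates the variance. One gradient evaluation changes the linear map from $\xi$ to the samples by a matrix of rank one. Calibrating $n$ nearly independent samples with $K$ evaluations then costs a bias of order $n/K$, against a variance of order $1/n$.

\paragraph{Connection to optimization.}
Definition~\ref{def:linear} is a sampling analogue of the oblivious first-order methods of \citet{arjevani}. From that literature we take the idea of viewing iterates as polynomials in the curvature.

\subsection{Temperature cycles}

With exact gradients the preceding argument says nothing, and Section~\ref{sec:two} shows that a temperature cycle can cancel the first-order bias on Gaussians. We therefore use three non-Gaussian potentials, each a sum of two cosines. To second order in their amplitude, the three biases combine with coefficients $(3,-1,-2)$ into a positively weighted sum of the $\alpha_k^2$. All other dependence on the schedule cancels (Lemma~\ref{lem:identity}). The identity involves no expansion in the stepsize, so it applies to arbitrarily irregular schedules.

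\paragraph{Connection to order barriers.}
Splitting methods with positive coefficients cannot have order above two \citep{sheng,blanes}. Our result is similar in spirit. It concerns Euler steps and the equilibrium law, and it must allow the errors of different iterates to cancel in the average.

\section{Theoretical Analysis}

All proofs are in the appendix.

\paragraph{Minibatch gradients.}
Consider the regression model $y_i\sim\cN(z_i\theta,1)$ with prior $\theta\sim\cN(0,1)$ and observed responses $y_i=0$. For each $\lambda\in[2,4]$ take two designs:
\[
\text{even: } z_i^2=\frac{\lambda-1}{N};\qquad\qquad
\text{uneven: } z_i^2=\frac{\lambda-2}{N}+\mathbf 1\{i=1\}.
\]
Both have posterior $\cN(0,1/\lambda)$. Let $\mathcal F$ be the family of these data sets, and let $\tau^2=N/N'-1$.

\begin{theorem}\label{thm:linear}
Let $N'<N$ and $\phi(\theta)=\theta^2$. Every linear sampler with $K$ gradient evaluations satisfies
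\begin{equation}\label{eq:linear}
\sup_{\mathcal F}\sqrt{\MSE}\ \ge\ \frac{1}{8\big(1+(K/\tau^2)^{1/3}\big)} .
\end{equation}
If $N'\le N/2$ and $\nep\ge1$, then
\[
\inf_{\text{linear samplers}}\ \sup_{\mathcal F}\ \MSE\ \asymp\ \nep^{-2/3},
\]
and SGLD with a constant stepsize attains this order.
\end{theorem}

\begin{remark}\label{rem:ext}
$(i)$ If the coefficients are random and independent of $\xi$ and the minibatches, \eqref{eq:linear} holds with $16$ in place of $8$.
$(ii)$ The influential observation in the uneven design is not needed for samplers whose query points have bounded second moments; see Appendix~\ref{app:ext}.
$(iii)$ \citet{cdc} state an MSE rate of $K^{-4/5}$ for SGHMC with a symmetric splitting integrator. By \eqref{eq:linear}, that rate cannot hold uniformly on $\mathcal F$ at any fixed $N'<N$.
\end{remark}

\paragraph{Exact gradients.}
Let $\T^2=(\R/2\pi\mathbb Z)^2$. Let $\cB_r$ be the set of $C^r$ functions on $\T^2$ whose partial derivatives of orders $0,\dots,r$ are bounded by one in absolute value. Potentials in $\cB_r$ have no high energy barriers, so the next bound is not caused by slow mixing of the diffusion.

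\begin{theorem}\label{thm:exact}
For every integer $r\ge2$ there are $C_r,K_r$ such that the following holds for $K\ge K_r$. Run \eqref{eq:sgld} on $\T^2$ with exact gradients, any fixed initial law, and any predetermined $\alpha_k\in[0,1]$ and $T_k\ge0$. Let $w_1,\dots,w_K$ be any predetermined real weights with sum one and negative mass $\nu$. Then
\[
\sup_{U,\phi\in\cB_r}\MSE\ \ge\ \frac{(\log K)^{-C_r}}{K^{2/3}+\nu K}.
\]
\end{theorem}

The dependence on $\nu$ is matched by Richardson--Romberg extrapolation, a classical device \citep{talay} that was applied to Langevin averages by \citet{durmus} and \citet{pages}. We only need to space the stepsizes so that the negative mass is small.

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ there are $r$ and $C$ such that the following holds for $K\ge C$ and $\nu\in[0,1]$. There are piecewise constant stepsizes in $[0,1]$ and weights of negative mass at most $\nu$ for which \eqref{eq:sgld}, with exact gradients, $T_k=1$ and any initial law, satisfies
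\[
\sup_{U,\phi\in\cB_r}\MSE\ \le\ C\min\Big\{K^{-2/3},\ \frac{K^{\epsilon}}{\nu K}\Big\}.
\]
\end{theorem}

\begin{remark}
$(i)$ For nonnegative weights and a sufficiently large fixed $r$, the optimal MSE in this setting is $K^{-2/3}$ up to logarithms.
$(ii)$ With negative mass at most $K^{-\gamma}$, $\gamma\ge0$, the optimal exponent tends to $\max\{2/3,\,1-\gamma\}$ as $r\to\infty$. Negative weights thus begin to help at mass $K^{-1/3}$.
\end{remark}

\section{Examples}

On Gaussian targets we can compare particular schedules more precisely. Throughout this section $\phi(\theta)=\theta^2$.

\subsection{A constant stepsize has the best constant}

\begin{theorem}\label{thm:constant}
Let $\pi=\cN(0,1)$, $\theta_0\sim\pi$ and $T_k=1$. Let $\nabla\tilde U_k(\theta)=\theta+\sigma\zeta_k$ with $\sigma\ge0$ and independent standard Gaussians $\zeta_k$. For all predetermined $\alpha_k\ge0$ and nonnegative weights, \eqref{eq:sgld} satisfies
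\[
\MSE\ \ge\ \frac{\mu_K}{1+\mu_K/2},\qquad\text{where }\ \mu_K=3\Big(\frac{1+\sigma^2}{2K}\Big)^{2/3}.
\]
For fixed $\sigma$, equal weights and the constant stepsize $\alpha=(4/((1+\sigma^2)^2K))^{1/3}$ give $\MSE=(1+o(1))\mu_K$.
\end{theorem}

This bound concerns a single target, so it holds even when the schedule is tuned with full knowledge of the problem.

\subsection{The plain average over cosine cycles}

\begin{theorem}\label{thm:cosine}
In the setting of Theorem~\ref{thm:constant} with $\sigma=0$, use the schedule \eqref{eq:cosine} with $L\ge2$ and $0<\alpha_0\le1/2$, and the weights $w_k=1/K$. Then
\[
\MSE\ \asymp\ \alpha_0^2+\min\Big\{1,\ \frac1{\alpha_0K}+\frac{1}{M^{1/3}(\alpha_0K)^{2/3}}\Big\}.
\]
The infimum over these $\alpha_0$ is of order $K^{-2/3}+K^{-1/2}M^{-1/4}$.
\end{theorem}

The extra term comes from the end of each cycle, where many nearly identical samples receive full weight. \citet{zhang} introduce the plain average just before their Theorem~1, but their proof invokes a result of \citet{cdc} on the average with $w_k\propto\alpha_k$. Theorem~\ref{thm:cosine} shows that the distinction matters. For fixed $M$ and $\alpha_0=K^{-1/3}$, the plain average has MSE of order $K^{-4/9}$. It reaches $K^{-2/3}$ only with $\Omega(K^{2/3})$ cycles.

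\subsection{A temperature cycle that helps on Gaussians}\label{sec:two}

Let $U=\lambda\theta^2/2$ with $\lambda\in[2,4]$, and start at $0$. Use exact gradients, a constant stepsize $\alpha\le1/4$, and $T_k=3/2$ for odd $k$, $T_k=1/2$ for even $k$. Put $u=1-\lambda\alpha$. The even iterates form a Gaussian autoregression with multiplier $u^2$ and noise variance $\alpha(1+3u^2)$. Its stationary variance $v$ satisfies
\[
\lambda v-1=\frac{1+3u^2}{(1+u)(1+u^2)}-1=-\frac{u\,\lambda^2\alpha^2}{(1+u)(1+u^2)}.
\]
The average over even iterates therefore has MSE $O(\alpha^4+1/(\alpha K))$, which is $O(K^{-4/5})$ at $\alpha=K^{-1/5}/4$, uniformly in $\lambda$. This is a simple relative of postprocessed integrators \citep{leimkuhler,vilmart}. By Theorem~\ref{thm:linear}, no such gain survives minibatch noise of unknown size. By Theorem~\ref{thm:exact}, none extends to all smooth potentials on the torus.

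\section{Discussion}

In the worst case over the problems considered here, the exponent $2/3$ obtained from \eqref{eq:source} cannot be improved by redesigning the schedule while keeping nonnegative weights. With independent minibatches, momentum and higher-order linear integrators do not improve it either.

The hypotheses indicate where improvements must come from. Theorem~\ref{thm:linear} does not cover reshuffled or reused minibatches, negative weights, or adaptive methods. The last include thermostats, learned preconditioners and the optional likelihood-based cycle weights of \citet{zhang}. Our results also do not address how quickly a chain finds well-separated modes, which is the main practical motivation for cyclical schedules. It remains open whether Theorem~\ref{thm:exact} holds without logarithms or for strongly convex potentials on $\R^d$, and what the optimal exponent is for scheduled SGHMC with exact gradients.

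\appendix

\section{Proof of Theorem~\ref{thm:linear}}

Write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

\begin{lemma}\label{lem:matrix}
Let $X,Y$ be real matrices of the same size, and let $s_i$ be the singular values of $X$. Then
\[
\|X\|_F^2-\|Y\|_F^2\le3\Big(\frac{1}{16}\,\|X-Y\|_*^2\sum_is_i^4\Big)^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=X-Y$ and $t>0$. Use the singular value decomposition to write $X=X_1+X_2$, with singular values $\min(s_i,t)$ and $(s_i-t)_+$ respectively. Since $(s-t)_+\le s^2/(4t)$,
\[
\|X\|_F^2-\|Y\|_F^2=2\langle X_1,\Delta\rangle+2\langle X_2,\Delta\rangle-\|\Delta\|_F^2
\le2t\|\Delta\|_*+\|X_2\|_F^2\le 2t\|\Delta\|_*+\frac{\sum_is_i^4}{16t^2}.
\]
Take the infimum over $t$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

Let $\delta^2=\sup_{\mathcal F}\MSE$. On both designs $\nabla\tilde U_k(x)=\lambda_kx$. On the even design $\lambda_k=\lambda$. On the uneven design
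\[
\lambda_k=\lambda-1+\frac N{N'}\mathbf 1\{\text{minibatch $k$ contains point }1\},
\]
so the $\lambda_k$ are independent with mean $\lambda$ and variance $\tau^2$.

Put $\Lambda=\mathrm{diag}(\lambda_k)$ and $W=\mathrm{diag}(w_i)$, and let $a,b$ be the matrices with rows $a_k,b_i$. Definition~\ref{def:linear} gives $x=(I-A\Lambda)^{-1}a\xi$ and
\[
\hat\phi=|P\xi|^2,\qquad P=P(\lambda_1,\dots,\lambda_K)=W^{1/2}\big(b+B\Lambda(I-A\Lambda)^{-1}a\big).
\]
Because $A$ is strictly lower triangular, $P$ is a polynomial of degree at most one in each $\lambda_k$. With $e_k$ the $k$th coordinate vector, its partial derivatives are
\begin{equation}\label{eq:rank}
\partial_kP=r_kq_k^\top,\qquad r_k=W^{1/2}B(I-\Lambda A)^{-1}e_k,\qquad q_k^\top=e_k^\top(I-A\Lambda)^{-1}a .
\end{equation}
They have rank at most one, so $\|\partial_kP\|_*=\|\partial_kP\|_F$. A subscript $\lambda$ will denote evaluation at $(\lambda,\dots,\lambda)$.

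On the even design, $\hat\phi$ is a Gaussian quadratic form with mean $\|P_\lambda\|_F^2$ and variance $2\sum_is_i(P_\lambda)^4$. Hence
\begin{equation}\label{eq:even}
\big|\|P_\lambda\|_F^2-1/\lambda\big|\le\delta,\qquad \sum_is_i(P_\lambda)^4\le\delta^2/2 .
\end{equation}
On the uneven design, expand $P=\sum_{S\subseteq\{1,\dots,K\}}(\partial_SP)_\lambda\prod_{k\in S}(\lambda_k-\lambda)$. The products are orthogonal, so
\[
\E\hat\phi=\sum_S\tau^{2|S|}\|(\partial_SP)_\lambda\|_F^2\ge\|P_\lambda\|_F^2+\tau^2\sum_k\|(\partial_kP)_\lambda\|_F^2 .
\]
Both means are within $\delta$ of $1/\lambda$, so $\sum_k\|(\partial_kP)_\lambda\|_F^2\le2\delta/\tau^2$. By the chain rule, \eqref{eq:rank} and Cauchy--Schwarz,
\begin{equation}\label{eq:nuclear}
\|P_2-P_4\|_*^2\le\Big(\int_2^4\sum_k\|(\partial_kP)_\lambda\|_F\,d\lambda\Big)^2
\le2K\int_2^4\sum_k\|(\partial_kP)_\lambda\|_F^2\,d\lambda\le\frac{8K\delta}{\tau^2}.
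\end{equation}
Lemma~\ref{lem:matrix}, with \eqref{eq:even} and \eqref{eq:nuclear}, now gives
\[
\frac14-2\delta\le\|P_2\|_F^2-\|P_4\|_F^2\le3\delta\Big(\frac{K}{4\tau^2}\Big)^{1/3}\le2\delta\Big(\frac K{\tau^2}\Big)^{1/3}.
\]
This is \eqref{eq:linear}. If $N'\le N/2$, then $K/\tau^2\le2\nep$, and so $\delta^2\ge\nep^{-2/3}/400$ when $\nep\ge1$.

\subsection{The upper bound}

Let $\epsilon=\nep^{-1/3}/4$. Run \eqref{eq:sgld} from $\theta_0=0$ with $T_k=1$ and $\alpha=\epsilon N'/N$. On both designs $0\le\alpha\lambda_k\le4\epsilon\le1$. Thus $u_k=1-\alpha\lambda_k\in[0,1]$ and $\E u_k^4\le\E u_k^2\le\E u_k\le1-2\alpha$. Induction gives $\E\theta_k^2\le1$ and $\E\theta_k^4\le12$. Write
\[
\theta_k^2-\theta_{k-1}^2=2\alpha-2\alpha\lambda'\theta_{k-1}^2+Z_k,\qquad
\lambda'=\lambda-\frac\alpha2\E\lambda_k^2\in[(1-2\epsilon)\lambda,\lambda],
\]
where the $Z_k$ are martingale differences. Since $\Var(u_k^2)\le4\alpha^2\tau^2\le4\alpha$, we have $\E Z_k^2\le C\alpha$. Summing over $k$, the $L^2$ distance from $K^{-1}\sum_{k=0}^{K-1}\theta_k^2$ to $1/\lambda$ is at most $C(\epsilon+(\alpha K)^{-1}+(\alpha K)^{-1/2})$. As $\alpha K=\nep^{2/3}/4$, this is at most $C\nep^{-1/3}$. \qed

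\subsection{The extensions in Remark~\ref{rem:ext}}\label{app:ext}

For random coefficients, condition on them. Let $\delta^2$ be the sum of four conditional quantities: the MSEs of the even design at $\lambda=2$ and at $\lambda=4$, and the MSEs of the two designs averaged over $\lambda\in[2,4]$. Then \eqref{eq:even} holds at both endpoints and \eqref{eq:nuclear} holds, which is all that Appendix~\ref{app:lower} uses. Since $\E\delta^2\le4\sup_{\mathcal F}\MSE$, part $(i)$ follows.

For part $(ii)$, let $N$ be even. Replace the uneven data set by the one with $z_i=\sqrt{(\lambda-1)/N}$ and responses $y_i=\pm1$ in equal numbers. The posterior is unchanged, and $\nabla\tilde U_k(x)=\lambda x+\zeta_k$ with independent centered $\zeta_k$ of variance
\[
(\lambda-1)\frac{N(N-N')}{N'(N-1)}\ge\tau^2 .
\]
The mean of $\hat\phi$ is now $\|P_\lambda\|_F^2+\Var(\zeta_1)\sum_k|r_k|^2$. Suppose that on the even designs with zero responses the queries satisfy $\E x_k^2=|q_k|^2\le\rho^2$. Then $\sum_k\|(\partial_kP)_\lambda\|_F^2\le2\delta\rho^2/\tau^2$, and \eqref{eq:linear} holds for the new family with $\tau/\rho$ in place of $\tau$.

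\section{Proof of Theorem~\ref{thm:exact}}

\subsection{Reductions}

Let $\delta^2$ be the supremum in the theorem. The class $\cB_r$ is translation invariant, and translating $(U,\phi)$ is equivalent to translating $\theta_0$. Averaging over translations shows that $\MSE\le\delta^2$ on $\cB_r$ also for the uniform initial law. We use that law from now on.

Let $m=\lceil\sqrt{\log K}\rceil\ge2$. In this appendix $X\lesssim Y$ means $X\le m^CY$ for a constant $C$ depending only on $r$. Put
\[
s_k=\alpha_kT_k,\qquad S_k=s_1+\dots+s_k,\qquad \ell_{jk}=s_j+\dots+s_k .
\]
Define the window of steps preceding iterate $k$, and its total stepsize, by
\[
J_k(t)=\{1\le j\le k:\ \ell_{jk}<t\},\qquad A_k(t)=\sum_{j\in J_k(t)}\alpha_j .
\]
Each window has the form $\{i+1,\dots,k\}$, where either $i=0$ or $\ell_{ik}\ge t$.

Let $g(t)=\sum_kw_ke^{-m^2(S_k-t)}\mathbf 1\{t\le S_k\}$, so that $m^2\int_\R g=1$. For $U=0$ the chain is a stationary Brownian motion observed at the times $S_k$. The test function $m^{-r}\cos(mx_1)$ then gives
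\begin{equation}\label{eq:g}
m^2\int_\R g^2=\frac12\sum_{k,l}w_kw_le^{-m^2|S_k-S_l|}\le m^{2r}\delta^2 .
\end{equation}
The points $S_k$ cut $(-\infty,S_K]$ into at most $K$ intervals. On each, $g$ is a multiple of $e^{m^2t}$, and hence $(\int|g|)^2\le2m^{-2}\int g^2$ there. By Cauchy--Schwarz, $1\le2Km^2\int_\R g^2$, so $\delta^2\gtrsim1/K$.

This already proves the theorem when $\nu\gtrsim1$, and the theorem is trivial when $\delta\gtrsim1$. We may therefore assume that
\[
\eta:=\delta+\nu\le m^{-C_0}
\]
for a large constant $C_0=C_0(r)$, on which the implied constants below do not depend. Note that $e^{-m^2}\le1/K\lesssim\eta$. It suffices to prove
\begin{equation}\label{eq:goal}
K\delta^2\eta\gtrsim1,
\end{equation}
since this gives $\delta^2\gtrsim\min\{K^{-2/3},1/(\nu K)\}$.

Let $w_k^+=\max(w_k,0)$. If $U\in\cB_r$ and the derivatives of $\phi$ of orders $0,\dots,r$ are $\lesssim1$, then dropping the negative weights gives
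\begin{equation}\label{eq:bias}
\Big|\sum_kw_k^+\,\E\phi(\theta_k)-\bar\phi\Big|\lesssim\eta .
\end{equation}

\subsection{Most samples follow a moderate amount of drift}

Define $t_0$ by $e^{-m^2t_0}=m^{-r}/32$. For $K\ge K_r$ we have $t_0\le1$. Call $k$ \emph{regular} if
\[
w_k>0,\qquad A_k(1)\le32,\qquad A_k(t_0)\ge\frac1{16m^2}.
\]

\begin{lemma}\label{lem:regular}
The sum of $w_k^+$ over the indices that are not regular is $\lesssim\eta$.
\end{lemma}

\begin{proof}
For $p\in\{1,m\}$ and $0<\epsilon\le p^{-r}/2$, take $U=-\epsilon(\cos px_1+\cos px_2)\in\cB_r$. Let $\rho=\E_\pi\cos px_1$. Integration by parts gives $\rho=\epsilon\,\E_\pi\sin^2px_1$, and $\E_\pi\sin^2px_1\ge1/(2\cosh\epsilon)$. So $\epsilon/4\le\rho\le\epsilon$.

The two coordinates of $p\theta_j$ are independent copies of the chain on the circle
\[
y_j=y_{j-1}-\gamma_j\sin y_{j-1}+\sqrt{2p^2s_j}\,\xi_j,\qquad\gamma_j=\epsilon p^2\alpha_j,
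\]
with $y_0$ uniform. Let $R_j=\E\cos y_j$, so that $R_0=0$ and
\begin{equation}\label{eq:R}
R_j=e^{-p^2s_j}\,\E\cos(y_{j-1}-\gamma_j\sin y_{j-1}).
\end{equation}
Applying \eqref{eq:bias} to $\phi=(\cos px_1-\rho)(\cos px_2-\rho)$ gives
\begin{equation}\label{eq:square}
\sum_kw_k^+(R_k-\rho)^2\lesssim\eta .
\end{equation}

\emph{Too much drift.} Take $p=1$ and $\epsilon=1/32$. Since $\alpha_j\le1$, we have $\gamma_j\le1$, and the drift step does not increase the distance to $0$. The distance to $0$ of a Brownian motion on the circle is a reflected Brownian motion on $[0,\pi]$, which is stochastically monotone and preserves the uniform law. By induction, $y_j$ can be coupled with a uniform $Y$ so that $\cos y_j\ge\cos Y$. Hence $R_j=\E|\cos y_j-\cos Y|\ge0$ and $\E\sin^2y_j\ge\frac12-2R_j$.

Taylor's theorem gives $\cos(y-\gamma\sin y)\ge\cos y+\frac\gamma2\sin^2y$ for $\gamma\in[0,1]$. So \eqref{eq:R} implies
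\[
R_j\ge e^{-s_j}\big((1-\gamma_j)R_{j-1}+\gamma_j/4\big).
\]
Iterating over $J_k(1)$,
\[
R_k\ge\frac1{4e}\Big(1-\prod_{j\in J_k(1)}(1-\gamma_j)\Big)\ge\frac{1-e^{-A_k(1)/32}}{4e}.
\]
If $A_k(1)>32$, then $R_k-\rho\ge(1-e^{-1})/(4e)-1/32>1/40$. By \eqref{eq:square}, these indices have positive weight $\lesssim\eta$.

\emph{Too little drift.} Take $p=m$ and $\epsilon=m^{-r}/2$. By \eqref{eq:R}, $R_j\le e^{-m^2s_j}\min\{1,R_{j-1}+\gamma_j\}$. Iterating over $J_k(t_0)$,
\[
R_k\le e^{-m^2t_0}+\epsilon m^2A_k(t_0)=\epsilon/16+\epsilon m^2A_k(t_0).
\]
If $A_k(t_0)<1/(16m^2)$, then $\rho-R_k\ge\epsilon/8\gtrsim1$. Apply \eqref{eq:square} again.
\end{proof}

\subsection{An identity for three potentials}

Let $\omega=(2,0)$, and consider three ways of writing $\omega=u+v$:
\[
\begin{array}{c|cc|cc|cc}
n & u & v & |u|^2 & |v|^2 & \omega\cdot u & \omega\cdot v\\ \hline
1 & (1,1) & (1,-1) & 2 & 2 & 2 & 2\\
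2 & (1,3) & (1,-3) & 10 & 10 & 2 & 2\\
3 & (-1,1) & (3,-1) & 2 & 10 & -2 & 6
\end{array}
\]
For each row let $f_n(y)=2\cos(u\cdot y)+2\cos(v\cdot y)$, and take
\[
U(x)=zm^{-2}f_n(mx),\qquad\phi(x)=\cos(m\,\omega\cdot x).
\]
The chain $y_j=m\theta_j$ on $\T^2$ starts from the uniform law and obeys $y_j=y_{j-1}-z\alpha_j\nabla f_n(y_{j-1})+\sqrt{2m^2s_j}\,\xi_j$. Its transition operator acts on the characters $\chi_q(y)=e^{\mathrm iq\cdot y}$, $q\in\mathbb Z^2$, by
\begin{equation}\label{eq:Q}
Q_j\chi_q=e^{-m^2s_j|q|^2}\,\chi_q\,\exp\Big(z\alpha_j\sum_{q'\in\{\pm u,\pm v\}}(q\cdot q')\chi_{q'}\Big).
\end{equation}
We use this formula to define $Q_j$ for complex $z$ as well. For regular $k$, with $J_k(1)=\{i+1,\dots,k\}$, put
\[
h_z=Q_{i+1}\cdots Q_k\big(\tfrac12(\chi_\omega+\chi_{-\omega})\big),
\]
and let $G_{n,k}(z)$ be the mean of $h_z$ over $\T^2$.

\begin{lemma}\label{lem:analytic}
There is an absolute $z_0\in(0,1/32]$ such that, for every regular $k$, the function $G_{n,k}$ is analytic and bounded by $e^2$ on $|z|<z_0$. For real $z$ in this disc, $|\E\phi(\theta_k)-G_{n,k}(z)|\le e^{2-m^2}$.
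\end{lemma}

\begin{proof}
For $a\ge0$ let $\|h\|_a=\sum_q|\hat h(q)|e^{a|q|}$, a submultiplicative norm. Let $[h]_a$ be the same sum without $q=0$. For $a\le1$, the sum over $q'$ in \eqref{eq:Q} has norm at most $F|q|$, where $F=16e^4$. Since $Q_j$ fixes constants,
\[
\|Q_jh\|_a\le\|h\|_{a+F|z|\alpha_j},\qquad[Q_jh]_a\le e^{-m^2s_j}[h]_{a+F|z|\alpha_j}.
\]
Take $z_0=1/(32F)$. As $A_k(1)\le32$ and $|\omega|=2$, iteration gives
\[
\|h_z\|_0\le e^2,\qquad[h_z]_0\le e^{2-m^2(S_k-S_i)}.
\]
The first estimate remains valid when the exponentials in \eqref{eq:Q} are expanded and every term is replaced by its absolute value. So $G_{n,k}$ is a convergent power series in the disc.

For real $z$ we have $\E\phi(\theta_k)=\E h_z(y_i)$. If $i=0$, this equals $G_{n,k}(z)$. Otherwise $|\E\chi_q(y_i)|\le e^{-m^2s_i}$ for $q\neq0$, so the difference is at most $e^{2-m^2\ell_{ik}}$, and $\ell_{ik}\ge1$.
\end{proof}

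\begin{lemma}\label{lem:identity}
Let $c_{n,k}$ be the coefficient of $z^2$ in $G_{n,k}$. Then
\[
3c_{1,k}-c_{2,k}-2c_{3,k}=32D_k,\qquad\text{where }\ D_k=\sum_{j\in J_k(1)}\alpha_j^2e^{-4m^2\ell_{jk}} .
\]
\end{lemma}

\begin{proof}
By symmetry, $\chi_\omega$ and $\chi_{-\omega}$ contribute equally, so we start from $\chi_\omega$. In \eqref{eq:Q}, each power of $z$ shifts the frequency by an element of $\{\pm u,\pm v\}$. In all three rows, the only two shifts that take $\omega$ to $0$ are $-u$ and $-v$.

If both occur at the same step $j$, they contribute $(\omega\cdot u)(\omega\cdot v)\alpha_j^2e^{-4m^2\ell_{jk}}$. If $-u$ occurs at step $j$ and $-v$ at step $j'<j$, the intermediate frequency is $v$. These terms sum to $(\omega\cdot u)\Lambda_k(|v|^2)$, where
\[
\Lambda_k(b)=b\sum_{\substack{j,j'\in J_k(1)\\ j'<j}}\alpha_j\alpha_{j'}\exp\big(-4m^2\ell_{jk}-bm^2(\ell_{j'k}-\ell_{jk})\big).
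\]
The opposite order gives $(\omega\cdot v)\Lambda_k(|u|^2)$. From the table,
\[
c_{1,k}=4\Lambda_k(2)+4D_k,\quad c_{2,k}=4\Lambda_k(10)+4D_k,\quad c_{3,k}=6\Lambda_k(2)-2\Lambda_k(10)-12D_k .
\]
The stated combination eliminates $\Lambda_k(2)$ and $\Lambda_k(10)$.
\end{proof}

The true value of $\bar\phi$ is
\[
\Pi_n(z)=\frac{\int\cos(\omega\cdot y)\,e^{-zf_n(y)/m^2}dy}{\int e^{-zf_n(y)/m^2}dy}=\frac{z^2}{m^4}+O(z^3).
\]
It is analytic and bounded by an absolute constant on $|z|<z_0$, because $|f_n|\le4$. Its quadratic coefficient is the same for the three rows. Let
\[
H_n=\sum_{k\text{ regular}}w_kG_{n,k}-\Pi_n .
\]
Since $\sum_kw_k^+=1+\nu\le2$, the function $H_n$ is bounded by an absolute constant on the disc.

Choose $z_1\le z_0/2$ with $z_1\gtrsim1$ such that $U\in\cB_r$ for all real $|z|\le z_1$. By \eqref{eq:bias} and Lemmas~\ref{lem:regular} and~\ref{lem:analytic}, $|H_n|\lesssim\eta$ on $[-z_1,z_1]$. By Cauchy's estimates, the Taylor polynomial of $H_n$ of degree $2m^2$ differs from $H_n$ on this interval by at most $C4^{-m^2}\lesssim\eta$.

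Markov's inequality for polynomials states that $\sup|p'|\le(\deg p)^2z_1^{-1}\sup|p|$ on $[-z_1,z_1]$. Applying it twice to the Taylor polynomial gives $|H_n''(0)|\lesssim\eta$. In the combination $3H_1-H_2-2H_3$, the quadratic terms of the $\Pi_n$ cancel. Lemma~\ref{lem:identity} therefore yields
\begin{equation}\label{eq:D}
\sum_{k\text{ regular}}w_kD_k\lesssim\eta .
\end{equation}

\subsection{Counting iterations}

Divide $\R$ into the bins $I_l=[l/m^2,(l+1)/m^2)$, and let $W_l=\sum_{k:S_k\in I_l}w_k^+$. Call a bin \emph{heavy} if $W_l>b:=32e^4m^{2r}\delta^2$. There are at most $2/b$ heavy bins.

Write $g=g_+-g_-$ according to the signs of the weights. Then $g_+\ge e^{-2}W_l$ on $I_{l-1}$, while $g_+\le|g|+g_-$ and $m^2\int g_-=\nu$. Integrate over the bins $I_{l-1}$ with $I_l$ heavy. Cauchy--Schwarz and \eqref{eq:g} give
\[
\sum_{I_l\text{ heavy}}W_l\le e^2\big(\sqrt{2/b}\;m^r\delta+\nu\big)=\frac14+e^2\nu .
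\]
Let $\mathcal K$ be the set of regular $k$ for which $S_k$ is not in a heavy bin. By the last display and Lemma~\ref{lem:regular}, $\sum_{k\in\mathcal K}w_k\ge1/2$ once $C_0$ is large.

Let $n_k=|J_k(t_0)|$. A fixed step $j$ belongs to $J_k(t_0)$ only if $S_k\in[S_{j-1},S_{j-1}+t_0)$, and this interval meets at most $m^2+2$ bins. Hence
\[
\sum_{k\in\mathcal K}w_kn_k\le K(m^2+2)b\lesssim K\delta^2 .
\]
For regular $k$ we have $n_k\ge1$ and $D_k\ge e^{-4m^2t_0}A_k(t_0)^2/n_k\gtrsim1/n_k$. With \eqref{eq:D}, we conclude that
\[
\frac14\le\Big(\sum_{k\in\mathcal K}w_kn_k\Big)\Big(\sum_{k\in\mathcal K}\frac{w_k}{n_k}\Big)\lesssim K\delta^2\eta .
\]
This is \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We use the Poisson equation method of \citet{mattingly}. Fix an integer $R\ge1$ with $(2R+2)\epsilon\ge1$; constants may depend on $R$. Let $Q_h$ be the transition operator of \eqref{eq:sgld} with stepsize $h\le1$ and temperature one. Taylor expansion gives
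\[
Q_h\psi=\psi+\sum_{p=1}^{R+1}h^p\mathcal L_p\psi+O\big(h^{R+2}\|\psi\|_{C^{2R+4}}\big).
\]
Here $\mathcal L_1=\Delta-\nabla U\cdot\nabla$, and $\mathcal L_p$ is a differential operator of order $2p$ whose coefficients are polynomials in $\nabla U$. Define functions of $\pi$-mean zero by
\[
\mathcal L_1\psi_0=\phi-a_0,\qquad\mathcal L_1\psi_p=-a_p-\sum_{l<p}\mathcal L_{p-l+1}\psi_l\quad(1\le p\le R),
\]
where the constants $a_p$ center the right sides under $\pi$. In particular $a_0=\bar\phi$.

Since $|U|\le1$, the spectral gap of $\mathcal L_1$ is bounded below uniformly. By elliptic regularity, for $r=r(R)$ large enough, all $|a_p|$ and $\|\psi_p\|_{C^{2R+4}}$ are bounded uniformly over $U,\phi\in\cB_r$. With $\psi=\sum_ph^p\psi_p$ and $a(h)=\sum_pa_ph^p$, we obtain
\[
h^{-1}(Q_h\psi-\psi)=\phi-a(h)+O(h^{R+1}).
\]
Sum this along a block of $n$ steps of size $h$, started anywhere. The left side becomes $h^{-1}$ times the sum of a bounded telescoping term and a martingale whose increments have variance $O(h)$. The block average $\hat\phi_h$ therefore satisfies
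\begin{equation}\label{eq:block}
\|\hat\phi_h-a(h)\|_{L^2}\le C\big(h^{R+1}+(nh)^{-1/2}\big).
\end{equation}
For $nh<1$ this holds simply because the left side is bounded. A single block with $h=K^{-1/3}$ gives $\MSE\le CK^{-2/3}$ with no negative weight.

For $\nu>0$, use $R+1$ consecutive blocks of length $\lfloor K/(R+1)\rfloor$, and give any remaining iterations weight zero. The stepsizes are $h_i=iK^{-\epsilon}/R$ for $1\le i\le R$, and $h_0=c\nu h_1$ with $c\le1/2$. Give block $i$ the total weight
\[
c_i=\prod_{l\ne i}\frac{h_l}{h_l-h_i}.
\]
By Lagrange interpolation, $\sum_ic_i=1$ and $\sum_ic_ia(h_i)=a(0)=\bar\phi$. Moreover $0<c_0\le C$, and $|c_i|\le Ch_0/h_1$ for $i\ge1$. The negative mass is thus at most $\nu$ when $c$ is small. By \eqref{eq:block},
\[
\MSE\le C\Big(K^{-(2R+2)\epsilon}+\frac1{h_0K}\Big)\le\frac{CK^\epsilon}{\nu K}.
\]
Use whichever construction has the smaller bound. \qed

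\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

Let $u_k=(1-\alpha_k)^2$ and $v_k=\E\theta_k^2$. Then $v_0=1$ and
\begin{equation}\label{eq:v}
v_k-1=u_k(v_{k-1}-1)+(1+\sigma^2)\alpha_k^2,
\end{equation}
so $v_k\ge1+\alpha_k^2$ for $k\ge1$. Set $w_0=0$ and $g_j=\sum_{k\ge j}w_k\prod_{j<i\le k}u_i\ge0$. Summation by parts gives
\[
\hat\phi=g_0\theta_0^2+\sum_{j=1}^Kg_j(\theta_j^2-u_j\theta_{j-1}^2),\qquad 1=g_0+\sum_{j=1}^K\alpha_j(2-\alpha_j)g_j .
\]
By \eqref{eq:v}, the bias is $b=(1+\sigma^2)\sum_{j\ge1}\alpha_j^2g_j$.

Each term $\theta_j^2-u_j\theta_{j-1}^2$ has a deterministic conditional mean given the past. These terms are therefore uncorrelated with each other and with $\theta_0^2$. The variance of the $j$th term is
\[
2v_j^2-2u_j^2v_{j-1}^2=2(2\alpha_j+\sigma^2\alpha_j^2)(v_j+u_jv_{j-1})\ge8\alpha_j(1-\alpha_j+\alpha_j^2)\ge\alpha_j(2-\alpha_j)_+^3 .
\]
So $\Var(\hat\phi)\ge2g_0^2+V$, where $V=\sum_{j\ge1}\alpha_j(2-\alpha_j)_+^3g_j^2$. H\"older's inequality with three equal exponents yields
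\[
(1-g_0)_+^3\le\Big(\sum_{j=1}^K\alpha_j(2-\alpha_j)_+g_j\Big)^3\le K\cdot\frac b{1+\sigma^2}\cdot V .
\]
By the arithmetic--geometric mean inequality, $b^2+V\ge3(bV/2)^{2/3}\ge\mu_K(1-g_0)_+^2$. Thus
\[
\MSE\ge2g_0^2+\mu_K(1-g_0)_+^2\ge\frac{\mu_K}{1+\mu_K/2}.
\]

For the second claim, the chain is Gaussian, so for $j\le k$
\begin{equation}\label{eq:cov}
\mathrm{Cov}(\theta_j^2,\theta_k^2)=2v_j^2\prod_{j<i\le k}u_i .
\end{equation}
Take equal weights and a constant stepsize with $\alpha\to0$ and $\alpha K\to\infty$. Summing the geometric series in \eqref{eq:v} and \eqref{eq:cov} gives bias $(1+o(1))(1+\sigma^2)\alpha/2$ and variance $(2+o(1))/(\alpha K)$. Substituting the stated $\alpha$ gives $(1+o(1))\mu_K$. \qed

\section{Proof of Theorem~\ref{thm:cosine}}

We keep the notation of Appendix~\ref{app:constant}. Since $\alpha_k\le1/2$, we have $e^{-4\alpha_k}\le u_k\le e^{-2\alpha_k}$.

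\paragraph{Bias.}
Induction in \eqref{eq:v} gives $0\le v_k-1\le\alpha_0$, so $0\le b\le\alpha_0$. Suppose that $\alpha_0K\ge1$. Then $g_j\ge c/(\alpha_0K)$ for $1\le j\le\lceil K/2\rceil$, and at least half of these indices have $\alpha_j\ge\alpha_0/2$. Hence $b\asymp\alpha_0$. If $\alpha_0K<1$, the variance below is of order one and dominates $\alpha_0^2$.

\paragraph{Variance.}
Let $t_k=\alpha_1+\dots+\alpha_k$, and let $N_p$ count the $k$ with $t_k\in[p,p+1)$. By \eqref{eq:cov},
\[
2\sum_{j,k}e^{-4|t_j-t_k|}\le K^2\Var(\hat\phi)\le8\sum_{j,k}e^{-2|t_j-t_k|}.
\]
Both sums are $\asymp\sum_pN_p^2$, using $N_pN_q\le(N_p^2+N_q^2)/2$ for the upper bound. At most $1+\alpha_0K$ of the $N_p$ are nonzero, so $\Var(\hat\phi)\ge c/(1+\alpha_0K)$. The stepsizes in one cycle sum to $\alpha_0(L+1)/2$.

If $\alpha_0L<1$, a unit interval meets at most $2+2/(\alpha_0L)$ cycles, so $N_p\le\min\{K,4/\alpha_0\}$. Hence $\Var(\hat\phi)\asymp\min\{1,1/(\alpha_0K)\}$. This agrees with the theorem, because $M^{-1/3}(\alpha_0K)^{-2/3}=(\alpha_0L)^{1/3}/(\alpha_0K)$.

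If $\alpha_0L\ge1$, put $n=(L^2/\alpha_0)^{1/3}\in[1,L]$. The $i$th step from the end of a cycle has size $\alpha_0\sin^2(\pi i/(2L))\asymp i^2/n^3$, and the last $i$ steps sum to $\asymp(i/n)^3$. The last $\lceil n\rceil$ iterates of each cycle therefore lie within a bounded time of each other, which gives $K^2\Var(\hat\phi)\ge cMn^2$.

For the reverse bound, count the iterates of a cycle whose time to its end lies in $[q,q+1)$. For $q=0$ there are at most $Cn$. For $1\le q\le\alpha_0L$ they are spaced at least $cq^{2/3}/n$ apart, and $nq^{-2/3}\ge1$, so there are at most $Cnq^{-2/3}$. The squares of these counts sum to at most $Cn^2$. Each cycle lasts at least $1/2$, so a unit interval meets boundedly many cycles, and $\sum_pN_p^2\le CMn^2$. Thus
\[
\Var(\hat\phi)\asymp\frac{Mn^2}{K^2}=\frac1{M^{1/3}(\alpha_0K)^{2/3}},
\]
which lies between $1/(\alpha_0K)$ and $1$ in this case.

\paragraph{Optimization.}
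Balancing $\alpha_0^2$ against each variance term gives the lower bounds $cK^{-2/3}$ and $cK^{-1/2}M^{-1/4}$. The choice $\alpha_0=\frac12\max\{K^{-1/3},K^{-1/4}M^{-1/8}\}$ attains their sum up to a constant. \qed

\end{document}
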